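# Storage Dispatch at Arbitrary Prices Without Simultaneous Charging and Discharging: Existence and Complexity of Self-Consistent Loss Charges

Claude

*Autonomous unpublished manuscript*

*Abstract*—The complementarity constraints of storages can be dropped from optimal power flow (OPF) if conversion losses are penalized enough to offset low locational marginal prices (LMPs). The required penalty depends on the LMPs, which in turn depend on the penalty. This paper resolves the circularity by making the penalty a function of the local LMP that clears the market. For convex generation and network models with some feasibility slack, we characterize the continuous rules of at most linear growth under which a competitive equilibrium without simultaneous charging and discharging (SCD) always exists. The smallest such rule charges nothing wherever the known price condition holds. Its equilibria solve the relaxed model with the charges included, and their excess cost over the mixed-integer optimum is bounded explicitly. On lossless radial and zonal networks without ramping limits, an exactly feasible approximate equilibrium can be computed in pseudo-polynomial time. On meshed DC networks the task is PPAD-complete, even with two periods and identical storages. Hardness extends to every rule that guarantees existence and vanishes at high prices.

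## I. Introduction

### A. Background

At sufficiently negative prices, a lossy storage is paid for wasting energy. A convex dispatch model then asks it to charge and discharge at once. Binary variables remove this artifact, but the resulting schedule need not be supported by any prices: the owner may prefer to deviate from it.

Wang et al. [1] showed that SCD does not occur when every LMP exceeds a threshold determined by the storage's fees and efficiencies (their *Condition C2*). A penalty on conversion losses lowers this threshold. They therefore forecast the LMPs and raise a uniform penalty coefficient until the condition is expected to hold.

This scheme has two weaknesses. The penalty changes the prices that were forecast. Moreover, one very negative hour sets the penalty for every storage in every hour. We ask whether losses can instead be charged only where, and only by as much as, the final prices require.

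### B. Previous research

Related work falls into four groups.

*i) Exactness conditions.* LMP-based conditions appear in [1]–[3], and [3] already permits some negative prices. For one storage facing given prices, [4] gives a priori conditions and [5] a necessary and sufficient one. These results identify the instances in which the relaxation is exact.

*ii) Fixed penalties.* The penalty coefficients in [1] and [6] are inputs to the optimization.

*iii) Modified feasible sets.* Inner approximations guarantee realizable schedules but give up part of the operating range [7], [8]. Valid inequalities tighten the relaxation [9], but need not exclude SCD in a network.

*iv) Pricing.* Nonconvex markets are usually settled with side payments [10], [11]. The storage market of [12] derives a lower bound on prices above which SCD is unprofitable.

Our methods have several sources. The existence proof uses the price player of Arrow and Debreu [13]. Pricing rules for nonconvex firms are studied in [14], and the complexity of equilibria with taxes in [15]. The algorithm adapts ε-relaxation [16] to an equilibrium flow problem related to that of [17]. The hardness proof starts from Pure-Circuit [18]. We know of no earlier existence or complexity result for storage loss charges indexed to the clearing prices.

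### C. Contributions

1) For convex generation and network models with feasibility slack, we give a necessary and sufficient condition on a charging rule for SCD-free equilibria always to exist. No price forecast, price floor, side payment or restriction of the storage's range is used.

2) We show that these equilibria solve the charged relaxed model, and we bound their excess cost. Without storage fees, on lossless radial and zonal networks without ramping limits, the smallest rule is exactly optimal when negative bids are counted as zero cost.

3) We prove a separation by network type. On the networks just named, an approximate equilibrium can be found in pseudo-polynomial time, with arbitrary linear fees and self-discharge. On meshed DC networks the problem is complete for PPAD, the class that captures the computation of Nash equilibria.

Section II defines the model, Section III states the results, and Section IV gives two examples. Section V concludes. The longer proofs are in the appendices.

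## II. Mathematical Model Formulation

There are buses $j$, storages $n$ and periods $t=1,\dots,T$ of unit length. We consider active power only, and storages do not provide reserves. Indices are omitted where possible. Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

### A. Objective function

A dispatch $z=(g,f,c,d)$ consists of generator outputs, line flows, and charging and discharging powers. Its cost is

$$\mathrm{cost}(z)=C(g)+\sum_{n,t}(a_{nt}c_{nt}+b_{nt}d_{nt}).\tag{1}$$

The function $C$ is continuous and convex. Its slopes and the fees $a,b$ may have either sign.

### B. Operational constraints

*1) Storages.* Each storage has efficiencies $\eta^c,\eta^d\in(0,1)$, round-trip efficiency $\gamma=\eta^c\eta^d$ and retention factor $\beta\in(0,1]$. Its injection, energy change and conversion loss are

$$p=d-c,\qquad e=\eta^c c-d/\eta^d,\qquad \ell=-p-e\ge0.\tag{2}$$

Given the initial energy $E_0$, a *relaxed schedule* satisfies

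$$0\le c_t\le P^c,\quad 0\le d_t\le P^d,\quad E_t=\beta E_{t-1}+e_t,\quad \underline E_t\le E_t\le\overline E_t.\tag{3}$$

It is *physical* if also $c_td_t=0$ for all $t$. Equal bounds at $t=T$ give a terminal condition.

*2) Generators and network.* We require $g\in G$ and $f\in F$, where both sets are compact and convex. They may encode ramping limits and DC power flow. Let $y(g,f)$ be the affine vector of nodal generation minus load plus line inflow. Let $q$ be the vector of storage injections summed by bus. Power balance is

$$\zeta:=y(g,f)+q=0.\tag{4}$$

A market is *linear* if its data are rational, $C$ is linear, and $G,F$ are polytopes. When $G$ is a box, we call each coordinate of $g$ an *offer* and its cost coefficient a *bid*. We use two classes of linear markets, both with lossless lines and with $G$ a box:

- In a *transport market*, $F$ is also a box. This covers radial DC networks and zonal networks of any topology.
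- In a *DC market*, $F$ consists of the DC power flows that respect the line limits.

*3) Regularity.* A market is *regular* if there are $r>0$ and physical reference schedules, with nodal injections $q^0$ and nodal losses $\ell^0$, such that

$$|y'+q^0|\le \ell^0+r\ \text{ componentwise}\quad\Longrightarrow\quad y'\in y(G\times F).\tag{5}$$

If all storages may stay idle, it suffices that the system without storage can serve every small perturbation of the loads.

### C. Loss charges and equilibria

Define

$$\theta=-\frac{a/\eta^d+b\eta^c}{1/\eta^d-\eta^c},\qquad \kappa=-\frac{a+b}{1/\eta^d-\eta^c}.$$

Comparing coefficients gives $ac+bd=\theta p+\kappa e$. At LMP $\lambda$ and loss charge $\sigma$, the profit of a storage in one period is therefore

$$u=\lambda p-ac-bd-\sigma\ell=(\lambda-\theta+\sigma)\,p+(\sigma-\kappa)\,e.\tag{6}$$

The term $\sigma\ell$ is the penalty of [1], and Condition C2 reads $\lambda+\sigma>\theta$.

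A *rule* is a continuous function $s$ with $0\le s(x)\le|x|+s_0$ for some constant $s_0\ge 0$. It sets

$$\sigma_{nt}=s(\lambda_{j(n),t}-\theta_{nt}),\tag{7}$$

where $j(n)$ is the bus of storage $n$. A rule is *covering* if $s(x)\ge-x$ for all $x$. It is *targeted* if $s(x)=0$ for all sufficiently large $x$. The *minimal rule* $s(x)=x^-$ has both properties.

An *equilibrium* consists of a physical dispatch satisfying (4), prices $\lambda$, and charges (7), such that:

- $(g,f)$ maximizes $\lambda\cdot y(g,f)-C(g)$ over $G\times F$;
- each storage maximizes $\sum_t u_t$ over its physical schedules.

In an *ε-equilibrium*, these two conditions hold after the linear cost coefficients of $g,c,d$ are changed by at most $\varepsilon$ each. All physical constraints still hold exactly, and so does (7) with the original $\theta$.

## III. Self-Consistent Loss Charges for Storages

### A. A necessary and sufficient condition for existence

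**Theorem 1**: *A rule admits an equilibrium in every regular market if and only if it is covering. In particular, the minimal rule is the pointwise smallest rule with this property.*

*Proof*: See Appendix A. ∎

The proof uses the following known observation, which underlies Condition C2 (compare [3], [5]).

**Lemma 1**: *Relaxed and physical schedules realize the same compact convex set of vectors $e$. If $\lambda+\sigma\ge\theta$ in every period, then the physical profit is concave in $e$, and its maximum equals the relaxed maximum. If all these inequalities are strict, every relaxed maximizer is physical.*

*Proof*: In both cases $e_t$ ranges over $[-P^d/\eta^d,\eta^cP^c]$, subject to the same linear energy constraints. From (2),

$$p+e/\eta^c=-(1/\gamma-1)d,\qquad p+\eta^de=-(1-\gamma)c.$$

Hence $p\le\psi(e):=\min(-e/\eta^c,\,-\eta^de)$, with equality exactly when $cd=0$. Since $\psi$ is concave, the claims follow from (6). ∎

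*Remark 1*: Plain LMP settlement and fixed uniform penalties are not covering, so each of them fails in some regular market. Without fees, the minimal rule has a simple meaning. At positive prices a storage is settled on the energy crossing its meter. At negative prices it is settled on the energy $e$ entering or leaving its store.

*Remark 2*: The storage side of the existence result does not need a convex network. Let $\Phi(q)$ be the optimal cost of the remaining system under any power flow model. Suppose that $\Phi$ is locally Lipschitz near the box of possible injections. Its Clarke generalized gradient $\partial\Phi$ is bounded there, with nonempty convex values and a closed graph. For a covering rule, Lemma 1 and Kakutani's theorem in the variables $(e,\lambda)$ then give prices $\lambda\in-\partial\Phi(q)$ at which every storage's physical schedule is optimal for its owner.

### B. Exactness and efficiency

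**Theorem 2**: *Let $(z,\lambda,\sigma)$ be an equilibrium under a covering rule.*

*i) The dispatch $z$ minimizes $\mathrm{cost}+\sum\sigma\ell$ over the relaxed model, with multipliers $\lambda$ for (4). If $s(x)>-x$ for all $x$, every minimizer is physical.*

*ii) Every feasible dispatch $z'$, with losses $\ell'$, satisfies*

$$\mathrm{cost}(z)-\mathrm{cost}(z')\le\sum_{n,t}\sigma_{nt}(\ell'_{nt}-\ell_{nt}).\tag{8}$$

*Proof*: The Lagrangian $\mathrm{cost}+\sum\sigma\ell-\lambda\cdot\zeta$ is minus the sum of the participants' profits. By Lemma 1, $z$ minimizes it even over relaxed schedules. Since $z$ satisfies (4), it is optimal, which gives (8). Every other optimum also minimizes the Lagrangian, so the strict case follows from Lemma 1. ∎

By (8), an equilibrium is never worse than a feasible dispatch with idle storages. Under the minimal rule, its excess over the mixed-integer optimum is at most that optimum's losses weighted by the shortfalls $(\theta-\lambda)^+$. Conversely, an uncharged relaxed optimum that satisfies Condition C2 is itself an equilibrium under the minimal rule, with no charges.

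On transport networks more is true.

**Corollary 1**: *In a transport market without storage fees, every equilibrium under the minimal rule minimizes the cost obtained by replacing each negative bid with zero.*

*Proof*: See Appendix B. ∎

Thus, when negative bids only reflect subsidies on energy that is free to produce, the rule loses no real resources in these markets.

### C. Computing the charges on different networks

For a regular market, let $\Omega$ be the sum of three quantities:

- the difference between the largest and smallest values of (1), with (4) ignored;
- the total length of the ranges of all coordinates of $g,c,d$;
- the sum $\sum_{n,t}(|\theta_{nt}|+s_0)\ell^0_{nt}$.

Lemma 2 in Appendix A shows that $\Omega/r$ bounds the equilibrium prices. The input of the computational problems includes a rational $\Lambda\ge\Omega/r+2$ that also bounds all $|a|$ and $|b|$.

*1) Radial and zonal networks*

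Let $K$ be $T$ times the total number of buses and storages, and let $\rho=\min_n\gamma_n\beta_n^T$.

**Theorem 3**: *For a regular transport market, the minimal rule and rational $0<\varepsilon\le1$, an ε-equilibrium can be computed with $O(K^3\Lambda/(\varepsilon\rho^4))$ linear programs. The running time is polynomial in the input length, $\Lambda/\varepsilon$ and $1/\rho$.*

*Proof*: See Appendix B. ∎

*2) Meshed DC networks*

**Theorem 4**:

*i) Fix rational efficiencies $\eta^c,\eta^d\in(0,1)$ and any targeted covering rule. For $\varepsilon=(1-\eta^c)/100$, finding an ε-equilibrium of a regular DC market is PPAD-hard. This holds with $T=2$, identical storages without fees or self-discharge, bids bounded by a constant, and $\Lambda$ linear in the number of buses.*

*ii) Under the minimal rule, finding an exact equilibrium of a regular linear market is in PPAD.*

*Proof*: See Appendix C. ∎

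*Remark 3*: Unless PPAD is solvable in polynomial time, Theorem 3 cannot extend to meshed DC networks. Combined with Theorem 1, this leaves two possibilities for every targeted rule: it sometimes has no equilibrium, or its equilibria are PPAD-hard to find. This applies at every fixed efficiency below one.

## IV. Illustrative Examples

Both examples have one bus and one storage, with $\eta^c=\eta^d=0.9$, unit power limits, no fees and no self-discharge.

### A. Uniform and targeted charges

Let the prices be fixed at $(-100,40,20,40)$. The storage has capacity $0.9$, starts full, and has no terminal condition. Its optimal physical schedule is to idle, discharge, charge and discharge, which saves $32.4-20+32.4=44.8$.

A uniform penalty must be at least $100$ to cover the first hour. At that level the later cycle is unprofitable, and the saving falls to $32.4$. The minimal rule sets $\sigma=(100,0,0,0)$ and retains the optimum.

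### B. Restoring an equilibrium

Now take two periods and no load. Marginal cost is $-45$ when the system supplies the storage and $-50$ when it absorbs from it. The storage has ample room in both directions and must return to its initial energy.

The mixed-integer optimum cycles once and gains $45-0.81\cdot50=4.5$. At the resulting prices the owner prefers the reverse cycle, which earns $50-0.81\cdot45=13.55$. Idling is not an equilibrium either, because cycling is profitable at all prices in $[-50,-45]$.

Under the minimal rule, idling at prices $(-45,-45)$ is an equilibrium. It forgoes the $4.5$ earned by wasting energy, within the bound $45\cdot0.19=8.55$ given by (8).

## V. Conclusion

In every regular convex market, charging losses at the shortfall of the LMP below the threshold of Condition C2 yields an SCD-free equilibrium. No smaller rule always does so. The equilibrium solves the relaxed model with these charges included. It need not minimize the uncharged bid cost, but its excess is bounded by (8).

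The difficulty of finding the charges depends on the network. An ascending-price method approximates them in transport markets, while in meshed DC markets the problem is PPAD-complete. We leave open whether exact equilibria of transport markets can be found in polynomial time.

## Appendix A: Proof of Theorem 1

### A. A bound on prices

**Lemma 2**: *In a regular market, suppose that a physical dispatch and prices $\lambda$ satisfy the conditions of a 1-equilibrium, except that (4) is replaced by $\lambda\cdot\zeta\le0$. Then $\|\lambda\|_1\le\Omega/r$.*

*Proof*: By (5), the generators and network could deliver

$$y'=-q^0+(\ell^0+r)\operatorname{sgn}\lambda,$$

where the product is componentwise. Each storage could use its reference schedule. Add the corresponding optimality inequalities and use $\sigma\ell\ge0$. The differences in costs and perturbations are bounded by the first two parts of $\Omega$. Also $\sigma\le|\lambda|+|\theta|+s_0$. Hence

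$$0\ge\lambda\cdot\zeta\ge\lambda\cdot(y'+q^0)-\sum|\lambda|\ell^0-\Omega=r\|\lambda\|_1-\Omega.\qquad∎$$

### B. Sufficiency

Let $s$ be covering and take $\Lambda>\Omega/r$. Consider the following game.

- One player chooses $(g,f)$ to maximize $\lambda\cdot y-C(g)$.
- Each storage chooses $e$ to maximize its profit, with $p=\psi(e)$ and $\sigma$ given by (7).
- A price player chooses $\lambda$ with $\|\lambda\|_\infty\le\Lambda$ to minimize $\lambda\cdot\zeta$.

The strategy sets are nonempty, compact and convex. The payoffs are jointly continuous, and each is concave in the player's own strategy, by Lemma 1 for the storages. Kakutani's theorem gives a Nash equilibrium.

The price player could choose zero, so $\lambda\cdot\zeta\le0$. By Lemma 2, $\lambda$ lies in the interior of its box. An interior point minimizes $\lambda\cdot\zeta$ only if $\zeta=0$. We have therefore found a market equilibrium.

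### C. Necessity

Suppose that $x_*+s(x_*)<0$, and let $\bar x$ be the first zero of $x+s(x)$ to the right of $x_*$. Take a storage without fees and with $\eta^c=\eta^d=\eta$. Its effective buying and selling prices at LMP $x$ are

$$\tau_c(x)=x+(1-\eta)s(x),\qquad \tau_d(x)=x-(1/\eta-1)s(x).$$

On $[x_*,\bar x)$, a cycle at constant price is profitable:

$$\gamma\tau_d(x)-\tau_c(x)=-(1-\gamma)(x+s(x))>0.$$

Put $h=\tau_c+\gamma\tau_d$, so that $h(x)=2\eta x+(1-\eta)^2(x+s(x))$. Then $h(x_*)<h(\bar x)$, and so $h(x_*)<h(x')$ for some $x'\in(x_*,\bar x)$.

Subdivide $[x_*,x']$ finely. By uniform continuity, some subinterval $[x_1,x_2]$ has two properties: $h(x_1)<h(x_2)$, and cycling is profitable for all buying and selling LMPs in it.

Consider one bus, two periods and no load. In each period, generation ranges over $[-2,2]$, with marginal cost $x_1$ below zero and $x_2$ above zero. The storage has unit power limits, $\beta=1$, energy range $[0,4]$ and $E_0=E_2=2$. This market is regular.

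A physical schedule charges some $\xi\in[0,1]$ in one period and discharges $\gamma\xi$ in the other. Equilibrium prices must lie in $[x_1,x_2]$, so $\xi>0$. The charging period then has price $x_2$ and the other has price $x_1$. Reversing the schedule gains $\xi(h(x_2)-h(x_1))>0$. Hence there is no equilibrium. ∎

## Appendix B: Proofs of Theorem 3 and Corollary 1

### A. Network representation

Create a node for each bus and period, with price $\lambda$, and a node for each storage and period, with price $\nu$. Denote all $K$ node prices by $\pi$.

Put $\tilde E_t=\beta^{-t}E_t$ and $\tilde e_t=\beta^{-t}e_t$. The balance at a storage node becomes $\tilde E_{t-1}+\tilde e_t-\tilde E_t=0$. Every variable ranges over an interval and is of one of three types.

1. A *source* injects $\xi$ at one node $v$ and has payoff $(\pi_v-\text{bid})\xi$. The offers are sources, and so is $-\tilde E_T$, with bid zero.

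2. An *arc* transfers $\xi$ between two nodes and has payoff $(\pi_{\rm head}-\pi_{\rm tail})\xi$. The arcs are the line flows and the $\tilde E_t$ with $1\le t<T$.

3. A *converter* injects $\tilde e_t$ at a storage node and $\psi(\beta^t\tilde e_t)$ at its bus. Its payoff is $u_t+\nu\tilde e_t$. Under the minimal rule this payoff is concave, with slope
$$\nu-\beta^t\big[k(\lambda-\theta)^+-(\lambda-\theta)^-+\kappa\big],\tag{9}$$
where $k=1/\eta^c$ for $\tilde e_t>0$ and $k=\eta^d$ for $\tilde e_t<0$.

A *move* increases or decreases one variable within its interval. Its *rate* is the one-sided derivative of that variable's payoff in the direction of the move. A move is *toward* $v$ if it increases the injection at $v$. Two properties hold:

- A move toward $v$ increases the injection at no other node.
- Raising $\pi_v$ by $\delta$ raises the rates of moves toward $v$ by at most $\delta/\rho$, and raises no other rate.

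At each node add two auxiliary sources. One has range $[0,R]$ and bid $M_v$. The other has range $[-R,0]$ and bid $-M_v$. Here $R$ exceeds every possible imbalance of the original variables. Take $M_v=\Lambda$ at bus nodes and $M_v=10\Lambda/\rho$ at storage nodes.

### B. The algorithm

Set $\delta=\varepsilon\rho^3/(4K)$. We maintain two invariants: no node has a surplus, and every rate is at most $\delta/\rho$.

Initially $\pi_v=-M_v$, every variable maximizes its payoff, and each absorbing auxiliary source is at $-R$. Both invariants hold. Repeat the following steps.

*Step 1.* Give each variable a target, namely the payoff maximizer nearest to its current value. Allow it to move from its current value toward the target. If a converter would cross zero, truncate its allowed interval at zero. All injections are then affine.

Solve the linear program that maximizes the total distance moved, subject to there being no surplus. If a truncated converter reaches zero, repeat from the new point. Each converter causes at most one repetition, so at most $K$ programs are needed.

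*Step 2.* If all nodes balance, stop. Otherwise raise the price of one node with a deficit by $\delta$.

Step 1 preserves the bound on rates. Indeed, by concavity the forward rate of a moved variable does not increase, and its backward rate is nonpositive.

After Step 1, no move toward a deficit node has a positive rate. Such a move would point toward its target, and a small amount of it would improve the last linear program without creating a surplus. Thus Step 2 also preserves the invariants.

If a deficit node had $\pi_v>M_v$ after Step 1, both of its auxiliary sources would be at their upper bounds. The node would then have a surplus, which is impossible. Each price is therefore raised at most $2M_v/\delta+1$ times. This gives the stated number of linear programs.

The constraint matrices contain only numbers of polynomial length determined by the input. Taking a basic solution multiplies the common denominator of the current values by an integer of polynomial length. Bit lengths thus grow additively, and the running time is as claimed.

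### C. The final state

Let $\pi'_v$ be the largest price among the nodes reachable from $v$ by moves of arcs, including $v$ itself. At $\pi'$ every arc is exactly optimal, and $0\le\pi'-\pi\le K\delta/\rho$. All remaining rates are at most

$$\delta':=2K\delta/\rho^2=\varepsilon\rho/2.$$

Each source and converter therefore maximizes its payoff after a change of slope of at most $\delta'$. From now on we use the prices $\pi'$.

*The auxiliary sources at storage nodes are zero.* Bus prices satisfy $|\lambda|\le2\Lambda$, so $\sigma(1/\eta^d-\eta^c)\le4\Lambda/\eta^d$. The slopes of $u$ with respect to $e$ are

$$-\frac{\lambda+a+\sigma(1-\eta^c)}{\eta^c}\qquad\text{and}\qquad-\eta^d\big(\lambda-b-\sigma(1/\eta^d-1)\big).$$

Both are at most $7\Lambda/\rho$ in absolute value, and so are the slopes with respect to $\tilde e$.

Fix a storage. Attach its converters and sources to one ground vertex, and regard its nodes as a path. The reference schedule minus the current values is a circulation. Decompose it into simple cycles that agree with it in sign. Each cycle uses exactly two ground edges.

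If an auxiliary source is nonzero, push a small amount along a cycle containing it. This preserves all bounds and all balances at storage nodes, so the terms involving $\nu$ cancel. The auxiliary source gains at least $10\Lambda/\rho-\delta'$ per unit. The other ground edge loses at most $7\Lambda/\rho+\delta'$. The total perturbed payoff increases, contradicting the optimality of each variable.

The storage's schedule is thus feasible and physical. Summing its payoffs shows that it is optimal under the perturbations. Since $\tilde E_T=E_0+\sum_t\tilde e_t$, these amount to fee changes of at most $2\delta'/\rho=\varepsilon$.

*The auxiliary sources at bus nodes are zero.* Auxiliary supply requires $\lambda\ge\Lambda-\delta'$, and auxiliary absorption requires $\lambda\le-\Lambda+\delta'$. Hence $\lambda\cdot\zeta\le0$ for the original variables. Lemma 2 gives $\|\lambda\|_\infty\le\Lambda-2$, which excludes both cases. The final state is an ε-equilibrium. ∎

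### D. Proof of Corollary 1

Use the representation of Part A without auxiliary sources. Here $\theta=\kappa=0$. At an equilibrium, linear programming duality for each storage gives prices $\nu$ at which all rates are nonpositive.

Each rate is a difference of two numbers. Each of these is a node price, a bid, or a term $\beta^t(k\lambda^+-\lambda^-)$. Taking positive parts preserves their weak order. The positive part of the last expression is $\beta^tk\lambda^+$, which is its value at the price $\lambda^+$.

The same dispatch is therefore an equilibrium at prices $\lambda^+$ when each bid is replaced by its positive part. All charges are then zero, and (8) applies. ∎

A related sign argument is used in [19] to show that LMPs on trees are nonnegative when costs are increasing.

## Appendix C: Proof of Theorem 4

### A. Threshold circuits

In a Pure-Circuit instance, each node is the output of exactly one gate and takes a value in $\{0,1,\bot\}$. There are two kinds of gate.

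- A NOR gate has two inputs. Its output must be 1 if both are 0, and 0 if either is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Finding a valid assignment is PPAD-complete [18]. By inserting trees of PURIFY gates, we may assume that each node feeds at most one gate.

A *threshold circuit* is a directed graph with in-degrees and out-degrees at most two and thresholds $h_v\in\{1/3,1/2,2/3\}$. A solution assigns values $x_v\in[0,1]$ such that

$$\sum_{u\to v}x_u>h_v\Rightarrow x_v=0,\qquad \sum_{u\to v}x_u<h_v\Rightarrow x_v=1.\tag{10}$$

Read fractional values as $\bot$. A node with threshold $1/2$ implements NOR. To implement PURIFY, feed its input to two nodes with thresholds $1/3$ and $2/3$, and follow each by a node with threshold $1/2$. The input differs from at least one of the first two thresholds, so at least one output is 0 or 1. Solving threshold circuits is therefore PPAD-hard.

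### B. The market

Choose an integer $H\ge1$ with $s(x)=0$ for $x\ge H-1$. Put

$$\omega=1-\eta^c,\quad \alpha=\frac{\omega}{16(H+1)},\quad B=H+2,\quad Q=B+H,\quad \Lambda_0=\frac{Q+B}{\gamma}+1.$$

Thus $\varepsilon=\omega/100$.

*Buses and lines.* For each circuit node $v$, create storage buses $I_v,J_v$ and hubs $U_v,V_v$. Add one common bus $O$.

- Join each storage bus to $O$ by a *tie* of susceptance 1 and limit 1.
- Join both hubs to both $I_v$ and $J_v$ by lines of susceptance 1.
- For each circuit arc $v\to v'$, join $U_v$ to $I_{v'}$ by a line of susceptance $\alpha$.

All hub lines have limit 4.

*Storages and loads.* Each storage bus has one storage, with unit power limits, energy range $[0,1]$ and $E_0=E_2=0$. Its physical schedules charge some $\xi\in[0,1]$ in period 1 and discharge $\gamma\xi$ in period 2. Each storage bus has load $-1$ in both periods. Bus $I_v$ has an additional load $\alpha h_v$ in period 1.

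*Offers.* In each period, every storage bus has a pair of offers, with ranges $[-20,0]$ and $[0,20]$. Their respective bids $m_1<m_2$ are as follows.

| Bus, period | $m_1$ | $m_2$ |
|---|---|---|
| $I_v$, 1 | $-1$ | $H$ |
| $I_v$, 2 | $-B/\gamma$ | $B/\gamma$ |
| $J_v$, 1 | $Q-B$ | $Q+B$ |
| $J_v$, 2 | $(Q-B)/\gamma$ | $(Q+B)/\gamma$ |

Let $S_v\le3$ be the total susceptance at $U_v$. The remaining offers are these:

- In period 1 only, $U_v$ has an offer with range $[0,S_v]$ and bid $(Q-\omega/2)/S_v$.
- In period 2 only, $V_v$ has an offer with range $[-2\gamma,0]$ and bid $Q/(2\gamma)$.
- In both periods, $O$ has an offer with bid $8\Lambda_0$. Its range exceeds the total tie capacity by one in each direction.

This market is regular with idle storages and $r=1$. Indeed, set the hub offers and all non-hub angles to zero. The hub angles can then produce any required hub injections in $[-1,1]$, and the other buses can balance locally. Moreover, $\Omega$ is linear in the size of the circuit.

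### C. Flows and prices

Fix an ε-equilibrium, and set the angle at $O$ to zero. The angles at storage buses have magnitude at most 1. By balance, the hub angles have magnitude at most 2. No hub line therefore reaches its limit, and the total output $g$ of each pair satisfies $|g|<20$. Optimality of the pair gives

$$m_1-\varepsilon\le\lambda\le m_2+\varepsilon,\qquad g<0\Rightarrow\lambda\le m_1+\varepsilon,\qquad g>0\Rightarrow\lambda\ge m_2-\varepsilon.\tag{11}$$

The derivative of the network's profit with respect to the angle at bus $j$ is $\sum_k b_{jk}(\lambda_k-\lambda_j)$, where $b_{jk}$ denotes susceptance. At a hub this derivative must vanish. Each hub price is thus the susceptance-weighted average of its neighbors' prices. All prices except $\lambda_O$ consequently have magnitude at most $\Lambda_0$.

The offer at $O$ is interior, so $\lambda_O\ge8\Lambda_0-\varepsilon$. At a storage bus the derivative is then at least $\lambda_O-7\Lambda_0>0$. Every tie must therefore carry one unit toward $O$, which cancels the load $-1$. In particular, all storage buses have the same angle, and each hub divides its output in proportion to susceptance.

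Fix $v$ and define four levels in $[0,1]$:

- $\xi_0$ is the amount charged at $I_v$;
- $-2\gamma\xi_1$ is the output at $V_v$;
- $\xi_2$ is the amount charged at $J_v$;
- $S_v\xi_3$ is the output at $U_v$.

Put $x_v=\xi_3$. By balance, the outputs of the four pairs are

$$g_{I,2}=\gamma(\xi_1-\xi_0),\qquad g_{J,2}=\gamma(\xi_1-\xi_2),\qquad g_{J,1}=\xi_2-\xi_3,$$

$$g_{I,1}=\xi_0-\xi_3+\alpha\Big(h_v-\sum_{u\to v}x_u\Big).\tag{12}$$

Define

$$\mu_0=\lambda_{I,1},\qquad \mu_1=\gamma\lambda_{I,2},\qquad \mu_2=Q-\gamma\lambda_{J,2},\qquad \mu_3=Q-\lambda_{J,1},$$

$$\mu_4=\mu_0+\frac\omega2+\alpha\sum_{v\to v'}\lambda_{I_{v'},1}.$$

By (11) and the choice of $\alpha$,

$$3\omega/8\le\mu_4-\mu_0\le5\omega/8,\qquad|\mu_4|\le H+1.\tag{13}$$

For $i=1,2,3$, (11) also gives

$$\xi_i>\xi_{i-1}\Rightarrow\mu_i\ge B-\varepsilon,\qquad \xi_i<\xi_{i-1}\Rightarrow\mu_i\le-B+\varepsilon.\tag{14}$$

Both prices at $J_v$ exceed $H-1$, so its storage pays no charge. The storage at $I_v$ pays

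$$w=\omega\, s(\lambda_{I,1})+(\eta^c-\gamma)\,s(\lambda_{I,2})$$

per unit of $\xi_0$. Using the averaging property at the hubs, the profits per unit of the four levels are

$$\Pi_0=\mu_1-\mu_0-w,\qquad \Pi_i=\mu_{i+1}-\mu_i\quad(i=1,2,3).$$

The perturbations allowed in an ε-equilibrium change each of these by at most $3\varepsilon$. Hence

$$\xi_i>0\Rightarrow\Pi_i\ge-3\varepsilon,\qquad \xi_i<1\Rightarrow\Pi_i\le3\varepsilon.\tag{15}$$

### D. The equilibrium solves the circuit

*The four levels are equal.* Suppose that $\xi_i>\xi_{i-1}$ for some $i\ge1$. Then $\xi_i>0$, so (14) and (15) give $\mu_{i+1}\ge B-4\varepsilon$. If $i<3$, (14) now forces $\xi_{i+1}\ge\xi_i>0$, and the argument repeats. We reach $\mu_4\ge B-10\varepsilon$, contradicting (13). Symmetrically, $\xi_i<\xi_{i-1}$ would give $\mu_4\le-B+10\varepsilon$.

All four levels therefore equal $x_v$, and (12) becomes $g_{I,1}=\alpha(h_v-\sum_{u\to v}x_u)$.

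*Case $\sum_{u\to v}x_u>h_v$.* By (11), $\mu_0\le-1+\varepsilon$. Since $s$ is covering, $w\ge(1-\varepsilon)\omega$. Thus

$$\sum_{i=0}^3\Pi_i=\mu_4-\mu_0-w\le-3\omega/8+\varepsilon<-12\varepsilon.$$

By (15), $x_v=0$.

*Case $\sum_{u\to v}x_u<h_v$.* By (11), $\mu_0\ge H-\varepsilon$. Suppose that $x_v<1$. Then (13) and (15) give

$$\mu_1\ge\mu_4-9\varepsilon>\mu_0+3\varepsilon.$$

Both prices at $I_v$ therefore exceed $H-1$, so $w=0$ and $\Pi_0>3\varepsilon$. This contradicts (15). Hence $x_v=1$.

The values $x_v$ satisfy (10), which proves part i).

### E. Membership in PPAD

We use the following result of [20]. Suppose that a map of a rational box into itself is given by a circuit of additions, maxima, minima, rational constants and multiplications by rational constants. Then finding an exact fixed point is in PPAD.

Write each participant's problem as

$$\max\{w(\lambda)\cdot v:\ Av=b,\ v\text{ in a box}\},$$

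using relaxed schedules for the storages. Under the minimal rule, $w(\lambda)$ is computed by a circuit of the above kind.

By Cramer's rule, we can compute a number $\Lambda'$ of polynomial length with the following property. Whenever $\|\lambda\|_\infty\le\Lambda$, each of these programs has optimal multipliers of magnitude less than $\Lambda'$. Consider the simultaneous update

$$v\mapsto\operatorname{clip}\big(v+w(\lambda)-A^{\mathsf T}\nu\big),\qquad \nu\mapsto\operatorname{clip}(\nu+Av-b),\qquad \lambda\mapsto\operatorname{clip}(\lambda-\zeta).$$

Here clipping projects onto the box of $v$, onto $\|\nu\|_\infty\le\Lambda'$ and onto $\|\lambda\|_\infty\le\Lambda$, respectively. The imbalance $\zeta$ is computed from the physical injections $\psi(e)$. This map has the required form.

At a fixed point, $(v,\nu)$ is a saddle point of the participant's Lagrangian on the two boxes. Thus $v$ maximizes $w(\lambda)\cdot v-\Lambda'\|Av-b\|_1$. By the choice of $\Lambda'$, it is feasible and optimal for the participant's problem.

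By Lemma 1, each storage's physical schedule with the same $e$ is also optimal. Finally, $\lambda$ minimizes $\lambda\cdot\zeta$ over its box, so $\zeta=0$ as in Appendix A. We obtain an exact equilibrium, which proves part ii). ∎
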